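# Sharp Performance Limits for Partial Optimal Transport Weights in Partial Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for partial domain adaptation (PDA) replace the unavailable target loss by a weighted source loss. Naram et al. (2025) take the weights from a partial optimal transport plan, which amounts to capping each weight. They argue that this is better founded than the quadratic constraint of the earlier ARPM algorithm. In this work, we determine how far their weights can be improved when labels are noisy and all parameters of the transport problem are tuned optimally. With $n$ source points, exact partial transport loses a factor $\Theta(n^{1/6})$ in the worst case: its error can be of order $n^{-1/3}$ where the ARPM weights achieve $n^{-1/2}$. Entropic regularization can recover part of this loss, but not all of it. We identify the remaining factor, up to logarithms, for every normed feature space. For Euclidean features, it is $n^{1/8}$ up to dimension about $2.55\log n$, and then rises along an explicit curve to $n^{(2-\sqrt2)/4}$.

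## 1. Introduction

In PDA, some of the labeled source data belong to classes that never occur in the unlabeled target data. The usual remedy is to give these points small weights during training (Cao et al., 2018).

Naram et al. (2025) proved bounds on the target loss in which the source weights are the marginals of a partial transport plan, and built the algorithm WARMPOT on them. In their Appendix H, they compare these weights with those of ARPM (Gu et al., 2024). Both schemes bring the weighted source features close to the target features in Wasserstein distance. ARPM does so under a bound on the Euclidean norm of the weights, and WARMPOT under a bound on the largest weight. Naram et al. regard the second constraint as the better justified one.

Their bounds do not decide this comparison. Weights are spread out in order to average away label noise, and their feature-based bound absorbs all such noise into a term that does not depend on the weights. We therefore ask: with noisy labels, by what factor can the best weights outperform the best partial transport weights?

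**Contributions.** We answer this question with matching lower and upper bounds. Specifically, we show that:

- the factor is $\Theta(n^{1/6})$ for exact partial transport, already for independent samples on a line;
- with entropic regularization, it is the median of $n^{1/8}$, $n^{1/6}$ and $\sqrt{H_n}$ up to logarithms, where $H_n$ is a geometric constant of the feature space;
- for Euclidean features, $H_n$ can be computed up to logarithms in every dimension, and the factor has a phase transition at dimension of order $\log n$.

The lower bounds hold for all parameter values simultaneously. The upper bounds hold for every sample, and thus give new guarantees for the WARMPOT weights.

## 2. Related Work

Judging weights by a Wasserstein bias plus a Euclidean noise term is well established. Kallus (2020) used this tradeoff to design matching estimators, and Armstrong & Kolesár (2021) used it to obtain optimal linear estimators under a Lipschitz assumption. Guo et al. (2026) gave a risk bound of this form for active domain adaptation. We claim no novelty for the criterion, or for the observation that a quadratic constraint optimizes it.

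Other weighting rules have mostly been studied for fixed distributions in fixed dimension. Abadie & Imbens (2006) quantified the efficiency loss of nearest-neighbor matching, Sharpnack (2019) proved its $L_2$-consistency, and Dunipace (2021) studied regularized transport weights. We are not aware of an earlier worst-case comparison between optimal weights and partial transport weights, exact or entropic.

Several ideas in our proofs have precedents. Bounding the cost of a cap by a second moment is familiar from truncated importance sampling (Ionides, 2008). The constant $H_n$ is a finite-sample version, for the Laplace kernel, of the constant in the consistency theorem of Stone (1977); see Devroye & Wagner (1980) for kernel rules. The sum $D(r)$ in Appendix A is a localized form of the spread of Willerton (2015). Our high-dimensional examples exploit hubness (Radovanović et al., 2010).

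## 3. Theoretical Results

Section 3.1 defines the weights and their error. Section 3.2 treats exact transport, Section 3.3 entropic transport, and Section 3.4 Euclidean features. Auxiliary facts are collected in Appendix A.

### 3.1. Problem Setup

Fix a feature extractor with values in a real normed space $\mathcal F\neq\{0\}$. A *sample* consists of source features $x_1,\dots,x_n$ and target features $\tilde x_1,\dots,\tilde x_{n_t}$, which together have diameter at most $1$. Their empirical distributions are $\hat P$ and $\hat Q$.

Throughout, $c$ and $C$ denote positive absolute constants, $n$ exceeds an absolute constant, and $\Lambda=\log n$ is the natural logarithm. We write $a\approx b$ if $c\Lambda^{-C}\le a/b\le C\Lambda^{C}$.

**Definition 3.1** (WARMPOT weights). For $\alpha,\beta\in(0,1]$ and $\varepsilon\ge0$, let $\Pi$ minimize

$$
\sum_{i,j}\Pi_{ij}\big(\|x_i-\tilde x_j\|+\varepsilon\log\Pi_{ij}\big) \tag{1}
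$$

over nonnegative matrices with row sums at most $1/(\beta n)$, column sums at most $1/n_t$, and total mass $\alpha$. The weights are $p^{\alpha,\beta,\varepsilon}_i=\sum_j\Pi_{ij}/\alpha$.

For $\varepsilon=0$, these are the weights in Theorem 3.2 of Naram et al. (2025), and our statements hold for every minimizer. Their implementation uses $\varepsilon>0$. A factor in front of the distance only rescales $\varepsilon$. The *joint weights* of their Theorem 3.3 arise when $\eta\,\ell(y_i,g(\tilde x_j))$ is added to the distance, where $\eta>0$, $\ell$ is the loss, $y_i$ is the source label, and $g$ is the classifier.

For a probability vector $p$, define

$$
\mathbb W(p)=\mathbb W_1\Big(\sum_ip_i\delta_{x_i},\hat Q\Big),\qquad \mathcal E(p)=\mathbb W(p)+\|p\|_2,\qquad \mathcal E^\star=\min_p\mathcal E(p).
$$

Note that $n^{-1/2}\le\mathcal E^\star\le2$.

To interpret $\mathcal E$, fix a class $\mathcal G$ of classifiers and a loss with values in $[0,1]$. Call a label model *admissible* if the labels are independent given the features, have the same conditional law in both domains, and make $h_g(x)=\mathbb E[\ell(g(x),Y)\mid x]$ a $1$-Lipschitz function for each $g\in\mathcal G$. The target loss and the weighted source loss are

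$$
L_t(g)=\int h_g\,d\hat Q,\qquad L_p(g)=\sum_ip_i\,\ell(g(x_i),y_i).
$$

**Proposition 3.2.** *Fix a sample and a probability vector $p$.*

*(a) For finite $\mathcal G$ and every admissible model, with probability at least $1-\delta$,*

$$
\max_{g\in\mathcal G}|L_t(g)-L_p(g)|\le\mathbb W(p)+\|p\|_2\sqrt{\tfrac12\log(2|\mathcal G|/\delta)} .
$$

*(b) Let $\mathcal G$ consist of $g_0\equiv0$ and $g_1\equiv1$, with the $0$–$1$ loss. There is an admissible model with binary labels in which $L_t(g_0)=\frac12+\frac1{15}\mathcal E(p)$ and $L_t(g_1)=\frac12-\frac1{15}\mathcal E(p)$, but $L_p(g_0)<\frac12<L_p(g_1)$ with probability at least $1/48$.*

*(c) In (b), let $p=p^{\alpha,\beta,\varepsilon}$, and let $\hat p$ be the joint weights for $g_0$ with the same parameters and any $\eta>0$. Then $L_{\hat p}(g_0)\le L_p(g_0)$.*

The proof is given in Appendix B. Up to constants, $\mathcal E(p)$ is thus both the worst-case generalization gap and the worst-case excess target loss from choosing between two classifiers with weights $p$. By (c), our lower bounds on the generalization gap also apply to the joint weights.

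The ARPM weights minimize $\mathbb W(p)$ subject to $\sum_i(p_i-1/n)^2\le\rho/n$, that is, $\|p\|_2^2\le(1+\rho)/n$. If $p^\star$ attains $\mathcal E^\star$, then so do the ARPM weights with $\rho=n\|p^\star\|_2^2-1$. Finding this $\rho$ requires no labels. The room for improvement in the WARMPOT weights is therefore

$$
\mathsf C_n(\mathcal F)=\sup_{\text{samples}}\ \inf_{\alpha,\beta,\varepsilon}\ \frac{\mathcal E(p^{\alpha,\beta,\varepsilon})}{\mathcal E^\star},
$$

where the supremum is over samples with $n$ source points. We write $\mathsf C_n^0(\mathcal F)$ when $\varepsilon$ is fixed at $0$.

### 3.2. Bounds for Exact Partial Transport

**Theorem 3.3** (Exact weights). *For every $\mathcal F$, we have $cn^{1/6}\le\mathsf C_n^0(\mathcal F)\le3n^{1/6}$. More precisely:*

*(a) For every sample, some $\beta$ satisfies $\mathcal E(p^{1,\beta,0})\le3(\mathcal E^\star)^{2/3}$.*

*(b) There are distributions $Q\ll P$ on a line segment such that, for $n$ independent source draws from $P$ and $n$ independent target draws from $Q$, with probability at least $1-1/n$,*

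$$
\mathcal E^\star\le Cn^{-1/2}\qquad\text{and}\qquad\inf_{\alpha,\beta}\mathcal E(p^{\alpha,\beta,0})\ge cn^{-1/3}.
$$

Parts (a) and (b) are proved in Appendices C and D. In the example, one target cluster is rare in the source, which forces the cap to be large. A second target cluster has many source points nearby, of which a few are slightly closer than the rest. The plan fills these few up to the cap, although spreading the weight would cost almost nothing.

### 3.3. Bounds for Entropic Partial Transport

Entropic regularization makes the plan insensitive to small differences in distance. It also introduces a new defect: a point at moderate distance from many target points can collect weight from all of them. The following constant measures this effect.

**Definition 3.4** (Hub constant). With the supremum over all $k\le n$ and $z_1,\dots,z_k\in\mathcal F$, let

$$
H_n(\mathcal F)=\sup\ \sum_{j=1}^k\frac{e^{-\|z_j\|}}{\sum_{l=1}^ke^{-\|z_j-z_l\|}} .
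$$

**Theorem 3.5** (Entropic weights). *For every $\mathcal F$,*

$$
\mathsf C_n(\mathcal F)\approx A,\qquad\text{where}\quad A=\operatorname{median}\Big\{n^{1/8},\ \sqrt{H_n(\mathcal F)},\ n^{1/6}\Big\}.
$$

*More precisely:*

*(a) For every sample, some $\beta$ and $\varepsilon$ satisfy*

$$
\mathcal E(p^{1,\beta,\varepsilon})\le C\Lambda(\mathcal E^\star)^{3/4}+C\sqrt{H_n(\mathcal F)}\,\mathcal E^\star .
$$

*If $\mathcal F$ is Euclidean, the same weights also satisfy $\mathcal E(p^{1,\beta,\varepsilon})\le C\Lambda(\mathcal E^\star)^{1/\sqrt2}$, whatever the dimension.*

*(b) There are distributions $Q\ll P$ on $\mathcal F$ such that, for $n$ independent draws from each, with probability at least $1-1/n$,*

$$
\mathcal E^\star\le\frac{C\Lambda}{\sqrt n}\qquad\text{and}\qquad\inf_{\alpha,\beta,\varepsilon}\mathcal E(p^{\alpha,\beta,\varepsilon})\ge\frac{cA}{\Lambda^6\sqrt n}.
$$

Parts (a) and (b) are again proved in Appendices C and D. The formula for $\mathsf C_n$ follows from them, together with Theorem 3.3(a) and $\mathcal E^\star\ge n^{-1/2}$.

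Regularization need not improve the exponent. For the maximum norm in dimension $d\ge\log_2n$, take $n$ distinct sign vectors scaled by $\Lambda/2$. They show that $H_n\ge\sqrt n/2$, so that $\mathsf C_n\approx n^{1/6}$.

### 3.4. Euclidean Features

Let $\ell_2^d$ denote $\mathbb R^d$ with the Euclidean norm, and set

$$
\varphi(s)=-\log\Big(s\sqrt{1-s^2/4}\Big),\qquad \kappa_{n,d}=\max_{1\le s\le\sqrt2}\ \frac1s\Big(1-\frac{d}{\log n}\,\varphi(s)\Big).
$$

**Theorem 3.6** (Euclidean exponent). *Uniformly in $d\ge1$, we have $H_n(\ell_2^d)\approx n^{1-\kappa_{n,d}}$. Consequently,*

$$
\mathsf C_n(\ell_2^d)\approx n^{(1-\theta)/2},\qquad\text{where}\quad\theta=\min\{3/4,\ \kappa_{n,d}\}.
$$

*Moreover,*

$$
\frac1{\sqrt2}\le\kappa_{n,d}\le\frac1{\sqrt2}\Big(1+\frac{\log n}{2d}\Big). \tag{2}
$$

The proof is given in Appendix E. We have $\theta=3/4$ exactly when $d/\log n$ is at most $\max_{1\le s\le4/3}(1-3s/4)/\varphi(s)$, which is about $2.55$. Beyond this point, $\theta$ decreases to $1/\sqrt2$. The number $\sqrt2$ enters as the distance between orthogonal unit vectors.

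## 4. Consequences for WARMPOT

The table summarizes the results. Logarithmic factors are omitted in the last three rows. On each hard example, the ARPM weights have error $\approx n^{-1/2}$.

| Transport | Features | Worst-case factor | Error on the hard example |
|---|---|---|---|
| Exact | any normed space | $n^{1/6}$ | $n^{-1/3}$ |
| Entropic | Euclidean, $d\le2.5\log n$ | $n^{1/8}$ | $n^{-3/8}$ |
| Entropic | Euclidean, $d\ge\log^2n$ | $n^{(2-\sqrt2)/4}$ | $n^{-1/(2\sqrt2)}$ |
| Entropic | maximum norm, $d\ge\log_2n$ | $n^{1/6}$ | $n^{-1/3}$ |

These results bear on three design choices.

- **The cap.** No tuning makes it as good as the quadratic constraint in the worst case. It loses only a constant factor when the optimal weights are flat, meaning $\|p^\star\|_\infty\le C\|p^\star\|_2^2$, since one can then set the cap to $\|p^\star\|_\infty$. The loss thus requires parts of the target to be represented very unequally in the source.
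- **The regularization.** Naram et al. choose $\varepsilon$ for numerical stability. For Euclidean features it also has a statistical role, as tuning it improves the worst case by a power of $n$.
- **The cost.** WARMPOT uses the distance, whereas Nguyen et al. (2022) use its square. With the squared Euclidean cost in dimension $d\ge n$, the factor is at least $n^{1/6}$ up to logarithms, even with regularization (Remark D.1). In this respect the choice of Naram et al. is provably the better one.

## 5. Conclusion

We determined how much can be gained by replacing partial transport weights with optimal ones. The answer is sharp up to constants for exact transport, and up to logarithms for entropic transport in every normed space.

The results are worst-case statements for a fixed feature extractor, and the hard distributions depend on $n$. They do not conflict with the experiments of Naram et al., who note that ARPM solves its weighting problem only approximately. For the joint weights, we proved only the lower bound on the generalization gap. We did not analyze weights averaged over mini-batches, and whether this changes the exponents remains open.

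## A. Preliminaries

We use three standard facts. First, by Kantorovich–Rubinstein duality, $\mathbb W(p)$ is the maximum of $\int\psi\,d\hat Q-\sum_ip_i\psi(x_i)$ over $1$-Lipschitz $\psi$. Second, the kernel $e^{-\|z-z'\|}$ is positive definite on $\ell_2^d$ (Schoenberg, 1938). Third, let $U,U'$ be independent and uniform on the unit sphere of $\ell_2^d$, and put $\sigma(s)=\mathbb P(\|U-U'\|\le s)$. The usual estimates for spherical caps (see, e.g., Böröczky & Wintsche, 2003) give

$$
\frac{e^{-(d-1)\varphi(s)}}{\sqrt{2\pi d}}\le\sigma(s)\le e^{-(d-1)\varphi(s)},\qquad0<s\le\sqrt2. \tag{3}
$$

Here $e^{-\varphi(s)}$ is the sine of the angular radius of the cap. By symmetry, $\sigma(\sqrt2)=1/2$.

For a plan as in Definition 3.1, write $\pi=\Pi/\alpha$, $p=p^{\alpha,\beta,\varepsilon}$, and $\bar p=1/(\alpha\beta n)$, so that $p_i\le\bar p$. For an atom $x$ of $\hat P$, let $p(x)=\sum_{i:x_i=x}p_i$ and $\pi_j(x)=\sum_{i:x_i=x}\pi_{ij}$. Call $x$ *full* if $p(x)=n\bar p\,\hat P(x)$. Part (i) of the next lemma is the standard scaling form of an entropic plan (cf. Benamou et al., 2015).

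**Lemma A.1.** *(i) If $\varepsilon>0$, then $\pi_{ij}=a_ib_je^{-\|x_i-\tilde x_j\|/\varepsilon}$, where $b_j>0$, $0<a_i\le1$, and $a_i=1$ whenever $p_i<\bar p$.*

*(ii) Let $h$ and $x$ be atoms of $\hat P$, with $h$ not full. If $\varepsilon>0$, then for every $j$,*

$$
\pi_j(x)\le\frac{\hat P(x)}{\hat P(h)}\,\pi_j(h)\exp\Big(\frac{\|h-\tilde x_j\|-\|x-\tilde x_j\|}{\varepsilon}\Big). \tag{4}
$$

*If $\varepsilon=0$ and $\|h-\tilde x_j\|<\|x-\tilde x_j\|$, then (4) holds with the exponential read as $0$.*

*Proof.* Let $\varepsilon>0$. The constant matrix of mass $\alpha$ is feasible, and $t\log t$ has slope $-\infty$ at $0$. Hence the minimizer has positive entries. The constraints are affine, so the Karush–Kuhn–Tucker conditions hold. They give (i) with $a_i=e^{-\lambda_i/\varepsilon}$, where $\lambda_i\ge0$ is the multiplier of row $i$.

By strict convexity, source points at the same location have identical rows. If $h$ is not full, all its points therefore have $a_i=1$, and (4) follows.

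For $\varepsilon=0$, any mass $\pi_j(x)>0$ could be partly moved to a point at $h$ with spare capacity. This would lower the cost. ∎

**Lemma A.2.** *Let $z_1,\dots,z_k\in\mathcal F$ with $k\le n$. Put $Z_j=\sum_le^{-\|z_j-z_l\|}$, $J_r=\{j:\|z_j\|\le r\}$, and $D(r)=\sum_{j\in J_r}1/Z_j$.*

*(i) For every integer $r\ge1$, we have $\sum_{j\in J_r}e^{-\|z_j\|}/Z_j\le\sum_{t=1}^re^{1-t}D(t)$. The corresponding sum over $j\notin J_{\lceil\Lambda\rceil}$ is at most $1$.*

*(ii) There is a set $S\subseteq\{z_j:j\in J_r\}$ with $|S|\ge D(r)/4$ such that $\sum_{z'\in S}e^{-\|z-z'\|}\le2$ for all $z\in S$.*

*(iii) If $\mathcal F=\ell_2^d$, then $D(r)\le e^{sr}/\sigma(s)$ for all $s\in[1,\sqrt2]$.*

*Proof.* For (i), group the points into shells of unit width, and use $Z_j\ge1$ for the last claim.

For (ii) and (iii), assume $D(r)>0$. The inequality $2/(Z_jZ_l)\le Z_j^{-2}+Z_l^{-2}$ gives

$$
\sum_{j,l\in J_r}\frac{e^{-\|z_j-z_l\|}}{Z_jZ_l}\le\sum_{j\in J_r}\frac1{Z_j^2}\sum_{l\in J_r}e^{-\|z_j-z_l\|}\le D(r). \tag{5}
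$$

To prove (ii), keep each $j\in J_r$ independently with probability $1/(2Z_j)$. The expected number kept is $D(r)/2$. For a kept $j$, let $T_j$ be the sum of $e^{-\|z_j-z_l\|}$ over the other kept indices $l$. By (5), $\mathbb E\sum_jT_j\le D(r)/4$. Deleting every $j$ with $T_j\ge1$ thus leaves at least $D(r)/4$ indices in expectation. The remaining points are distinct and have the stated property.

To prove (iii), let $\nu=D(r)^{-1}\sum_{j\in J_r}\delta_{z_j}/Z_j$ and $I(\nu)=\iint e^{-\|z-z'\|}\,d\nu\,d\nu$. By (5), $I(\nu)\le1/D(r)$. The functional $I$ is invariant under orthogonal maps, and it is convex by positive definiteness. Hence the average $\bar\nu$ of $\nu$ over the orthogonal group satisfies $I(\bar\nu)\le1/D(r)$.

Two independent draws from $\bar\nu$ have the form $aU$ and $a'U'$, with $a,a'\in[0,r]$ independent of $(U,U')$. By convexity in $(a,a')$,

$$
\|aU-a'U'\|\le r\max\{1,\|U-U'\|\}.
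$$

Therefore $I(\bar\nu)\ge\sigma(s)e^{-sr}$. ∎

## B. Proof of Proposition 3.2

Duality gives $|L_t(g)-\mathbb EL_p(g)|\le\mathbb W(p)$. Hoeffding's inequality and a union bound then prove (a).

For (b), choose a $1$-Lipschitz $\psi$ with $\sum_ip_i\psi(x_i)=0$ and $\int\psi\,d\hat Q=\mathbb W(p)$. Then $|\psi|\le1$ on the sample, and we may clip $\psi$ to $[-1,1]$ elsewhere. Set

$$
\mathbb P(Y=1\mid x)=\tfrac12+\tfrac1{15}\big(\psi(x)+\|p\|_2\big)\in\big[\tfrac13,\tfrac23\big].
$$

This model is admissible and has the stated target losses. With $T=\sum_ip_i(y_i-\mathbb Ey_i)$, we have

$$
L_p(g_0)=1-L_p(g_1)=\tfrac12+\tfrac1{15}\|p\|_2+T.
$$

The variance $V$ of $T$ is at least $\frac29\|p\|_2^2$. A Bernoulli variable with mean in $[\frac13,\frac23]$ has negative fourth cumulant, so $\mathbb ET^4\le3V^2$. Hölder's inequality gives $\mathbb E|T|\ge\sqrt{V/3}$. Since $T$ is centered, its negative part satisfies $\mathbb ET_-\ge\sqrt{V/12}$. By the Paley–Zygmund inequality, with probability at least $1/48$,

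$$
T_-\ge\sqrt{V/48}\ge\|p\|_2/\sqrt{216}>\|p\|_2/15 .
$$

This proves (b).

For (c), let $F$ denote the objective (1), with minimizer $\Pi$. Since $g_0$ is constant, the joint cost adds $\eta\alpha$ times the weighted source loss of $g_0$ to $F$. The joint plan $\hat\Pi$ therefore satisfies

$$
F(\hat\Pi)+\eta\alpha L_{\hat p}(g_0)\le F(\Pi)+\eta\alpha L_p(g_0)\le F(\hat\Pi)+\eta\alpha L_p(g_0).\qquad∎
$$

## C. Proof of Theorems 3.3(a) and 3.5(a)

Let $v=\mathcal E^\star$, attained by $p^\star$, so that $\mathbb W(p^\star)\le v$ and $\|p^\star\|_2\le v$. We take $\alpha=1$. Every cap $\bar p\ge1/n$ then corresponds to some $\beta\in(0,1]$. The caps used below qualify because $v\ge n^{-1/2}$.

**The transport term.** Since $(t-\bar p)_+\le t^2/(4\bar p)$, the mass of $p^\star$ above the cap is at most $v^2/(4\bar p)$. Move this mass to points with spare capacity. As the diameter is at most $1$, the resulting weights admit a feasible plan of cost at most $v+v^2/(4\bar p)$.

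All feasible plans have the same column sums, so their entropies differ by at most $\Lambda$. Hence $p=p^{1,\beta,\varepsilon}$ satisfies

$$
\mathbb W(p)\le v+\frac{v^2}{4\bar p}+\varepsilon\Lambda. \tag{6}
$$

**Exact transport.** Take $\varepsilon=0$ and $\bar p=v^{4/3}$. Then $\|p\|_2\le\sqrt{\bar p}=v^{2/3}$. By (6) and $v\le2$,

$$
\mathcal E(p)\le v+\tfrac54v^{2/3}\le3v^{2/3}.
$$

**Entropic transport.** Take $\varepsilon=v^{3/4}$ and $\bar p=v^{5/4}$. By (6), $\mathbb W(p)\le C\Lambda v^{3/4}$. It remains to bound $\|p\|_2$. With $a_i$ from Lemma A.1, define

$$
k_i(z)=\frac{a_ie^{-\|x_i-z\|/\varepsilon}}{\sum_la_le^{-\|x_l-z\|/\varepsilon}} .
$$

Then $\sum_ik_i(z)=1$ and $p_i=\int k_i\,d\hat Q$. Moreover, $k_i(z)\le e^2k_i(z')$ whenever $\|z-z'\|\le\varepsilon$.

Let $(\tilde X,M)$ be an optimal coupling of $\hat Q$ and $p^\star$, so that $\mathbb E\|\tilde X-x_M\|\le v$. Let $N=\{l:p_l<\bar p\}$, and let $\Omega$ be the event that $M\in N$ and $\|\tilde X-x_M\|\le\varepsilon$. At most $1/\bar p$ indices lie outside $N$. The Cauchy–Schwarz and Markov inequalities therefore give

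$$
\mathbb P(\Omega^c)\le v/\sqrt{\bar p}+v/\varepsilon .
$$

Split $p=p'+p''$, where $p_i'=\mathbb E[k_i(\tilde X)\mathbf 1_\Omega]$. The entries of $p''$ lie in $[0,\bar p]$ and sum to $\mathbb P(\Omega^c)$. Thus

$$
\|p''\|_2^2\le v\sqrt{\bar p}+v\bar p/\varepsilon\le Cv^{3/2}. \tag{7}
$$

For the other part, $p_i'\le e^2\sum_{l\in N}K_{il}\,p_l^\star$ with $K_{il}=k_i(x_l)$. Since $a_i\le1$ for all $i$, with equality on $N$,

$$
K_{il}\le\frac{e^{-\|x_l-x_i\|/\varepsilon}}{\sum_{l'\in N}e^{-\|x_l-x_{l'}\|/\varepsilon}},\qquad l\in N. \tag{8}
$$

Applying Definition 3.4 to the points $(x_l-x_i)/\varepsilon$, $l\in N$, gives $\sum_{l\in N}K_{il}\le H_n$. Also, $\sum_iK_{il}=1$. By the Cauchy–Schwarz inequality,

$$
\sum_i\Big(\sum_{l\in N}K_{il}\,p_l^\star\Big)^2\le H_n\sum_i\sum_{l\in N}K_{il}(p_l^\star)^2\le H_nv^2. \tag{9}
$$

Together, (6), (7) and (9) prove the first bound in Theorem 3.5(a).

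**Euclidean features.** Let $r=\lceil\sqrt2\log(3/v)\rceil$. Split $K$ into a near part, where $\|x_i-x_l\|\le r\varepsilon$, and a far part.

Lemma A.2(iii) with $s=\sqrt2$ gives $D(t)\le2e^{\sqrt2t}$. By (8) and Lemma A.2(i), the near part has row sums at most $Ce^{(\sqrt2-1)r}$. So (9) applies to it with this number in place of $H_n$.

By (8), the far part has entries at most $e^{-r}$. It therefore maps $p^\star$ to a vector with entries at most $e^{-r}$ and sum at most $1$. Combining the two parts,

$$
\|p'\|_2^2\le Ce^{(\sqrt2-1)r}v^2+Ce^{-r}\le Cv^{\sqrt2}.
$$

Since $v^{3/4}\le Cv^{1/\sqrt2}$, the second bound follows. ∎

## D. Proof of Theorems 3.3(b) and 3.5(b)

One construction serves for both theorems. For Theorem 3.3, set $A=n^{1/6}$. For Theorem 3.5, take $A$ from its statement. In both cases let $R=A/\sqrt n$. Since $n^{1/8}\le A\le n^{1/6}$, we have $A^2R\le1$ and $A^{-3}\le R\le n^{-1/3}$.

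### D.1. The Distributions

The distributions consist of $G$ well-separated blocks. Three blocks are always present. Further *star blocks* are used only for Theorem 3.5, and only when $A>n^{1/8}$.

In that case $H_n\ge A^2$, so some configuration in Definition 3.4 has sum at least $A^2/2$. By Lemma A.2(i), there is an integer $1\le r\le\lceil\Lambda\rceil$ with $e^{-r}D(r)\ge cA^2/\Lambda$. Take the set $S_0$ from Lemma A.2(ii), whose size lies between $cn^{1/4}/\Lambda$ and $n$. Keep $\lfloor|S_0|/\Lambda^4\rfloor$ of its nonzero points. This gives a set $S$ with

$$
\frac{c\,e^rA^2}{\Lambda^5}\le|S|\le\frac n{\Lambda^4},\qquad 0<\|z\|\le r,\qquad\sum_{z'\in S}e^{-\|z-z'\|}\le2\quad(z\in S). \tag{10}
$$

We use one star block for each scale $\tau=(R/\Lambda)(1+1/r)^{-k}$, $k=0,1,\dots$, that is at least $A^{-3}/\Lambda$. Since $RA^3\le n^{1/6}$, there are at most $1+r\Lambda/3$ scales. Hence $G\le\Lambda^2$ in all cases, and $G=3$ for Theorem 3.3.

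Fix a unit vector $\mathbf u$. Put $\Delta=1/(40G)$ and $o_b=20b\Delta\mathbf u$ for $b=1,\dots,G$. Block $b$ has a source law $P_b$, a target law $Q_b$ and a target mass $\mu_b$. They are listed below, with $o=o_b$.

| Block | $Q_b$ | $P_b$ | $\mu_b$ |
|---|---|---|---|
| 1 | $\delta_o$ | $R^2\delta_o+(1-R^2)\delta_{o+\Delta\mathbf u}$ | $R$ |
| 2 | $\delta_o$ | $A^2R^2\delta_o+(1-A^2R^2)\delta_{o+A^{-3}\mathbf u}$ | $A^2R/(2G)$ |
| 3 | $\delta_o$ | $\frac12\delta_o+\frac12\delta_{o+(R/\Lambda)\mathbf u}$ | the remainder, at least $1/2$ |
| star of scale $\tau$ | uniform on $o+\tau S$ | $A^{-2}\delta_o+(1-A^{-2})Q_b$ | $1/(2G)$ |

Each block lies within distance $\Delta$ of its center. Next to block $b$, but not counted as part of it, we place a source *outlier* at $o_b+4\Delta\mathbf u$. Define

$$
P=\frac1{2G}\sum_{b=1}^G\big(P_b+\delta_{o_b+4\Delta\mathbf u}\big),\qquad Q=\sum_{b=1}^G\mu_bQ_b .
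$$

Then $Q\ll P$, and the support has diameter at most $1$. Without star blocks, it lies on a line.

Every atom of $P$ or $Q$ has mass at least $\Lambda^2/(4n)$. By the Chernoff bound, its empirical mass lies between half and twice its true mass, except with probability $2e^{-\Lambda^2/32}$. This holds for all atoms at once with probability at least $1-1/n$. The rest of the proof is deterministic on this event.

### D.2. Good Weights Exist

Spread the empirical mass of each target atom evenly over the source points at the same location. The only exception is block 2, where we use the source points at $o_2+A^{-3}\mathbf u$. The transport cost is at most $2\mu_2A^{-3}\le n^{-1/2}$.

A target atom of true mass $q$ served by a source atom of true mass $q'$ adds at most $8q^2/(nq')$ to the squared norm. The ratios $q^2/q'$ sum to $2G$ in block 1, to at most $4G$ in block 3, and to at most $1/G$ in each other block. Thus

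$$
\mathcal E^\star\le C\sqrt{G/n},
$$

as both theorems require.

### D.3. All WARMPOT Weights Have Large Error

Fix any $\alpha,\beta,\varepsilon$, and let $p=p^{\alpha,\beta,\varepsilon}$. If $\mathbb W(p)>\Delta R/4=R/(160G)$, both lower bounds hold. We therefore assume

$$
\mathbb W(p)\le\Delta R/4. \tag{11}
$$

**Step 1: the cap is large.** The function $(\Delta-\|x-o_1\|)_+$ vanishes at all atoms except $o_1$. Duality and (11) give $p(o_1)\ge\hat Q(o_1)-R/4\ge R/4$. Since $\hat P(o_1)\le R^2/G$, we get $n\bar p\ge G/(4R)$. Consequently,

$$
\text{a full atom $h$ with }P(h)=\frac{\xi}{2G}\text{ has }p(h)\ge\frac{\xi}{16R}. \tag{12}
$$

In particular, no outlier is full, because $1/(16R)>1$.

**Step 2: little mass moves between blocks.** Every outlier is at distance at least $3\Delta$ from the target points. By (11), the outliers have total weight at most $R/12$.

A target point $\tilde x_j$ in block $b$ is within $5\Delta$ of the adjacent outlier $h$, and at distance at least $18\Delta$ from every other block. By (4), the mass it sends to other blocks is at most $\pi_j(h)/\hat P(h)\le4G\pi_j(h)$. Summing over $j$, the total mass moved between blocks is at most $GR/3$.

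Next, consider the function $\min\{\Delta,(2\Delta-\|x-o_b\|)_+\}$. It equals $\Delta$ on block $b$ and vanishes at all other atoms. By duality and (11), the source points of block $b$ have total weight at least $\mu_b/2-R/4$.

For $b\ne1$, we have $\mu_b\ge A^2R/(2G)\ge2GR$. The mass that $\pi$ transports within such a block is therefore at least

$$
\mu_b/2-R/4-GR/3\ge\mu_b/4. \tag{13}
$$

**Step 3: a criterion for an atom to be heavy.** Let $b\neq1$, and let $h$ be an atom with $P_b(h)=\xi$. Suppose that, for some $B$, every atom $z$ of $Q_b$ satisfies

$$
\sum_{x\ne h}P_b(x)\exp\Big(\frac{\|h-z\|-\|x-z\|}\varepsilon\Big)\le B\xi. \tag{14}
$$

Within the block, $\hat P(x)/\hat P(h)\le4P_b(x)/\xi$. If $h$ is not full, (4) shows that each target point $\tilde x_j$ of the block sends at most $4B\pi_j(h)$ to the other atoms of the block. By (13), we then have $(1+4B)p(h)\ge\mu_b/4$. If $h$ is full, (12) applies. In either case,

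$$
p(h)\ge\min\Big\{\frac\xi{16R},\ \frac{\mu_b}{4+16B}\Big\}. \tag{15}
$$

At most $n\xi/G$ source points lie at $h$, so the Cauchy–Schwarz inequality also gives

$$
\|p\|_2\ge p(h)\sqrt{G/(n\xi)}. \tag{16}
$$

**Step 4: every $\varepsilon$ fails on some block.**

*Case 1: $0\le\varepsilon\le A^{-3}/\Lambda$.* Take block 2 and $h=o_2$, so that $\xi=A^2R^2=A^4/n$. The left side of (14) is at most $e^{-\Lambda}\le\xi$, so $B=1$ is allowed. Then (15) gives $p(h)\ge A^2R/(40G)$, and (16) gives

$$
\|p\|_2\ge\frac R{40\sqrt G}.
$$

This case includes $\varepsilon=0$. With $G=3$ and $R=n^{-1/3}$, it proves Theorem 3.3(b).

*Case 2: $\varepsilon\ge R/\Lambda$.* Take block 3 and $h=o_3+(R/\Lambda)\mathbf u$, so that $\xi=1/2$. Now (14) holds with $B=3$, and (15) gives $p(h)\ge1/104$. The atom $h$ is at distance $R/\Lambda$ from the nearest target point. Hence

$$
\mathbb W(p)\ge\frac R{104\Lambda}.
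$$

*Case 3: $A^{-3}/\Lambda<\varepsilon<R/\Lambda$.* This range is empty if $A=n^{1/8}$. Otherwise, some star block has scale $\tau\in[\varepsilon,(1+1/r)\varepsilon]$. Take $h$ to be its center, so that $\xi=A^{-2}$. By (10), the left side of (14) is at most

$$
\frac{2e^{r+1}}{|S|}\le C\Lambda^5\xi .
$$

Since $\xi/(16R)\ge1/16$, (15) gives $p(h)\ge c/(G\Lambda^5)$. By (16) and $G\le\Lambda^2$,

$$
\|p\|_2\ge\frac{cR}{\sqrt G\,\Lambda^5}\ge\frac{cR}{\Lambda^6}.
$$

In every case $\mathcal E(p)\ge cR/\Lambda^6$, which proves Theorem 3.5(b). ∎

**Remark D.1** (Squared cost). Let $\mathcal F=\ell_2^d$ with $d\ge n$. Square the distance in (1), and write the regularization as $\varepsilon^2$. Then (4) and (14) apply with the distances and $\varepsilon$ squared. Take $A=n^{1/6}$ and $r=\Lambda/2$, and let $S$ consist of $\lfloor n/\Lambda^4\rfloor$ orthogonal vectors of length $\sqrt r$. Steps 1–3 and Cases 1 and 2 are unchanged. In Case 3, we have $\sum_{z'\in S}e^{-\|z-z'\|^2}\le2$, so the left side of (14) is at most $2e^{r+3}/|S|\le\xi$. Thus $\mathcal E(p)\ge cn^{-1/3}/\Lambda^2$ for all parameters, while $\mathcal E^\star\le C\Lambda/\sqrt n$.

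## E. Proof of Theorem 3.6

Write $\kappa=\kappa_{n,d}$, and note that $\kappa\le1$.

**Proof of (2).** The choice $s=\sqrt2$ gives the lower bound. For the upper bound, let $t=1-s^2/2\in[0,\frac12]$. Then $\varphi(s)=-\frac12\log(1-t^2)\ge t^2/2$ and $1/\sqrt2\le1/s\le(1+t)/\sqrt2$. Hence

$$
\sqrt2\,\kappa\le\max_t\Big(1+t-\frac{dt^2}{2\Lambda}\Big)\le1+\frac\Lambda{2d}.
$$

**Upper bound on $H_n$.** By Lemma A.2(iii) and the trivial bound $D(r)\le n$, every $s\in[1,\sqrt2]$ satisfies

$$
e^{-r}D(r)\le e^{-r}\,n^{1-1/s}\big(e^{sr}/\sigma(s)\big)^{1/s}=n^{1-1/s}\sigma(s)^{-1/s}.
$$

If $d\le\Lambda^2$, choose the $s$ that attains $\kappa$. By (3), the right side is then at most $C\Lambda n^{1-\kappa}$. If $d>\Lambda^2$, choose $s=\sqrt2$. By (2), the right side is then at most $Cn^{1-\kappa}$. In both cases, Lemma A.2(i) yields $H_n\le C\Lambda^2n^{1-\kappa}$.

**Lower bound on $H_n$.** For $d=1$, the choice $s=1$ shows that $n^{1-\kappa}\le C$, while $H_n\ge1$. So let $d\ge2$, and define

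$$
\Psi(r)=\min_{0<s\le\sqrt2}\big(rs+(d-1)\varphi(s)\big).
$$

This function is continuous, with $\Psi(0)=0$. Integration by parts and (3) give

$$
\mathbb Ee^{-r\|U-U'\|}\le e^{-\sqrt2r}+\int_0^{\sqrt2}re^{-rs}\sigma(s)\,ds\le(1+\sqrt2r)e^{-\Psi(r)}. \tag{17}
$$

The function $\varphi$ is strictly convex, with $\varphi'(1)=-2/3$ and $\varphi'(\sqrt2)=0$. For $0\le r\le2(d-1)/3$, the minimizer $s$ in $\Psi(r)$ therefore lies in $[1,\sqrt2]$. It equals $1$ when $r=2(d-1)/3$.

Let $r$ be the largest point of this interval with $\Psi(r)\le\Lambda$, and let $s$ be its minimizer. Then $r\le\Psi(r)\le\Lambda$, and either $s=1$ or $\Psi(r)=\Lambda$. In both cases,

$$
\Psi(r)-r=\Lambda-\frac{\Lambda-(d-1)\varphi(s)}s\ge(1-\kappa)\Lambda-\varphi(1). \tag{18}
$$

Now draw $z_1,\dots,z_n$ independently and uniformly from the sphere of radius $r$. Jensen's inequality, (17), the bound $1/n\le e^{-\Psi(r)}$, and (18) give

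$$
H_n\ge\frac{ne^{-r}}{1+n\,\mathbb Ee^{-r\|U-U'\|}}\ge\frac{e^{\Psi(r)-r}}{2+\sqrt2\Lambda}\ge\frac{c\,n^{1-\kappa}}\Lambda .
$$

This proves $H_n\approx n^{1-\kappa}$.

Finally, $\kappa\ge1/\sqrt2>2/3$, so $n^{(1-\kappa)/2}\le n^{1/6}$. The median in Theorem 3.5 is therefore $\approx\max\{n^{1/8},n^{(1-\kappa)/2}\}=n^{(1-\theta)/2}$. ∎
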